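# A Short Proof of Causal Identifiability Under Sparse Mechanism Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data from a single environment generally determine a causal graph only up to Markov equivalence. Perry, von Kügelgen and Schölkopf showed that, given many environments with independent mechanism shifts, the true graph uniquely minimizes their Mechanism Shift Score with high probability. We give a short direct proof. It works with the edges of the true graph and inspects only two directed paths, of lengths one and two. It needs no colliders, no case analysis and no probability bounds for individual parent sets. It also allows the size of the equivalence class in the error bound to be replaced by the number of edges. The printed theorem needs one correction, because a minimum in its rate ranges over too many variables. We give a counterexample, and we prove the theorem both with a maximum in its place and with the minimum restricted to its valid range.

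## 1 Introduction

Distribution shifts can reveal causal directions that a single distribution leaves open. When one causal mechanism changes, the true factorization changes in one factor, whereas a wrong factorization may change in several. Perry et al. [1] turn this observation into the *Mechanism Shift Score* (MSS), which counts changing factors over all pairs of environments.

Their main result [1, Thm. 5.3] concerns the set $\mathcal G^{\min}_{\mathrm{MEC}}$ of score minimizers in the Markov equivalence class $\mathcal G_{\mathrm{MEC}}$ of the true graph $G^*$. Suppose there are $n$ environments, and mechanism $i$ differs between any two of them with probability in $[\rho_i^{\mathrm{lb}},\rho_i^{\mathrm{ub}}]$. The printed bound is

$$
\Pr\big[\mathcal G^{\min}_{\mathrm{MEC}}=\{G^*\}\big]\ \ge\ 1-|\mathcal G_{\mathrm{MEC}}|\Big(1-\big(1-\min_i\rho_i^{\mathrm{ub}}\big)\min_i\rho_i^{\mathrm{lb}}\Big)^{\lfloor n/2\rfloor}. \tag{1.1}
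$$

With unequal upper bounds, (1.1) can fail, so it cannot be proved verbatim. It becomes true when $\min_i\rho_i^{\mathrm{ub}}$ is replaced by $\max_i\rho_i^{\mathrm{ub}}$. For a common upper bound the two statements coincide.

**Overview and contributions.** We fix the setting (§2) and compare our approach with earlier work (§3). The entire proof consists of Lemma 4.2 and Theorem 5.1. The correction is treated separately (§6).

- We prove the corrected theorem from one observation: if the tail of a true edge shifts while its head does not, every graph lacking that edge scores worse than the truth (Lemma 4.2).
- The same proof lowers the prefactor to at most the number of edges (Theorem 5.1). It also identifies the graph without knowledge of its equivalence class (Corollary 5.2).
- We refute (1.1) as printed (Proposition 6.1). We also recover the variable-specific bound that the argument in [1] does support, so none of its strength is lost (Proposition 6.2).

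## 2 Problem setting and notation

**Causal terminology.** Let $G^*$ be a directed acyclic graph (DAG) on $X_1,\dots,X_d$ with edge set $T$. Write $\mathrm{PA}_j^G$ for the parents of $X_j$ in a DAG $G$. A path is *open* given a set $Z$ if none of its non-colliders lies in $Z$, and each of its colliders lies in $Z$ or has a descendant there. Two vertices joined by an open path are *d-connected*. The only fact we use about Markov equivalent DAGs is that they have the same skeleton [2].

**Multi-environment data.** Each environment $e\in\{1,\dots,n\}$ has a distribution $P^e$ that factorizes over $G^*$. In [1] this factorization comes from shared mechanisms and pseudo causal sufficiency.

For a pair $\pi=\{e,e'\}$ of distinct environments, draw $E$ uniformly from $\pi$ and then draw $X$ from $P^E$. We say that $P(X_j\mid Z)$ *changes on $\pi$* if $P^e(X_j\mid Z)\ne P^{e'}(X_j\mid Z)$, meaning that $X_j$ and $E$ are dependent given $Z$. Put

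$$
S_\pi(G)=\{j: P(X_j\mid \mathrm{PA}_j^G)\text{ changes on }\pi\},\qquad S_\pi=S_\pi(G^*).
$$

Thus $S_\pi$ lists the true mechanisms that shift. The *augmented graph* of $\pi$ is $G^*$ together with a vertex $E$ and the edges $E\to X_j$ for $j\in S_\pi$ [3].

**Definition 2.1 (Mechanism Shift Score [1]).** The score of a DAG $G$ is $\mathrm{MSS}(G)=\sum_\pi|S_\pi(G)|$. Its set of minimizers over $\mathcal G_{\mathrm{MEC}}$ is $\mathcal G^{\min}_{\mathrm{MEC}}$.

The following are the assumptions of [1], in the form in which they are used there.

**Assumption 2.2 (Independent environments).** The random distributions $P^1,\dots,P^n$ are independent.

**Assumption 2.3 (Independent causal mechanisms).** For every pair $\pi$, the events $\{j\in S_\pi\}$, $j=1,\dots,d$, are independent, and
$$0\le\rho_j^{\mathrm{lb}}\le\Pr[j\in S_\pi]\le\rho_j^{\mathrm{ub}}\le1 .$$

**Assumption 2.4 (Augmented faithfulness).** Almost surely, for every pair $\pi$: if $E$ and $X_j$ are d-connected given $Z$ in the augmented graph of $\pi$, then $P(X_j\mid Z)$ changes on $\pi$.

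Perry et al. impose faithfulness of the augmented model at the start of their §4. They apply it to individual pairs of environments in their Proposition 5.1 and Lemma 5.2. We work throughout on the probability-one event on which it holds.

## 3 Related work on identifiability from multiple environments

The closest work is the proof in [1]. It fixes a variable with a wrong parent set, which either omits a true parent or includes a true child. To handle both possibilities, it invokes a three-case classification of changing conditionals (Cor. 4.4), whose proof follows colliders and their descendants and uses acyclicity. It then derives a probability bound for each variable (Lemma 5.2) and combines these bounds over variables and graphs (Thm. 5.3).

We keep three ideas from that proof: a true shift is visible under any conditioning set, an omitted parent transmits its shift, and disjoint pairs of environments give independent trials. Our simplification is to fix a true *edge* and look only at its head. Every competing graph omits a true edge, so conditioned children never need to be considered. The classification and the variable-level bound drop out, and the random event to be controlled does not refer to any competitor or score.

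That a shift in a parent reveals its omission is also the principle behind invariant causal prediction [4]. Ghassami et al. [5] count changes across pairs of environments in linear models. Orienting an edge by intervening on exactly one endpoint is standard in experimental design [6], including randomized design [7]. Choo et al. characterize which edges must be separated in this way [8] and study random, observed targets [9]. For unknown soft interventions, Jaber et al. [10] characterize the equivalence classes. We use none of these results.

Later work on mechanism shifts treats other scores [11], confounding [12] and selection bias [13]. We are not aware of an earlier simplification or correction of the theorem.

## 4 Leveraging a single edge

**Bivariate case.** Let $X_1\to X_2$, and suppose that only $P(X_1)$ shifts. Both orientations are charged for $X_1$. The reversed graph is also charged for $X_2$, because it does not condition on $X_1$.

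**Multivariate case.** The same reasoning applies to an edge inside any graph.

**Definition 4.1 (Exposed edge).** A pair $\pi$ *exposes* an edge $X_i\to X_j$ of $G^*$ if $i\in S_\pi$ and $j\notin S_\pi$. An edge is *exposed* if some pair exposes it.

**Lemma 4.2 (Exposed edges cannot be dropped).** Every DAG $G$ satisfies $\mathrm{MSS}(G)\ge\mathrm{MSS}(G^*)$. The inequality is strict if $G$ lacks an exposed edge.

*Proof.* An edge $E\to X_k$ is open given any set, so faithfulness gives

$$S_\pi\subseteq S_\pi(G)\qquad\text{for every pair }\pi. \tag{4.1}$$

Suppose $\pi$ exposes $X_i\to X_j$ and $X_i\notin\mathrm{PA}_j^G$. Then $E\to X_i\to X_j$ is open given $\mathrm{PA}_j^G$, so $j\in S_\pi(G)\setminus S_\pi$. Summing cardinalities over all pairs proves both claims. ∎

## 5 Identifiability via exposed edges

Write

$$p=\big(1-\max_i\rho_i^{\mathrm{ub}}\big)\min_i\rho_i^{\mathrm{lb}},\qquad m=\lfloor n/2\rfloor .$$

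**Theorem 5.1 (Recovery of the true DAG).** Under Assumptions 2.2–2.4,

$$
\Pr\big[\mathcal G^{\min}_{\mathrm{MEC}}=\{G^*\}\big]\ \ge\ 1-\min\big\{|\mathcal G_{\mathrm{MEC}}|-1,\ |T|\big\}\,(1-p)^m .
$$

*Proof.* By Assumption 2.3, a given pair exposes a given edge $X_i\to X_j$ with probability at least $\rho_i^{\mathrm{lb}}(1-\rho_j^{\mathrm{ub}})\ge p$. By Assumption 2.2, the pairs $\{1,2\},\dots,\{2m-1,2m\}$ do so independently. Hence the edge is unexposed with probability at most $(1-p)^m$.

Each $G\in\mathcal G_{\mathrm{MEC}}\setminus\{G^*\}$ has as many edges as $G^*$, so it lacks a directed edge of $G^*$. Fix one such edge for each $G$. This selects at most $\min\{|\mathcal G_{\mathrm{MEC}}|-1,|T|\}$ distinct edges. If all of them are exposed, Lemma 4.2 makes $G^*$ the unique minimizer. A union bound over the selected edges finishes the proof. ∎

For $p>0$ the failure probability is at most $|T|e^{-pm}$, which tends to zero as $n\to\infty$. This gives the consistency statement [1, Cor. 5.4].

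The smaller prefactor can matter. A complete DAG has $d!$ equivalent graphs but only $\binom d2$ edges. At fixed confidence, the sufficient number of environments falls from $O(p^{-1}d\log d)$ to $O(p^{-1}\log d)$.

Since Lemma 4.2 holds for every DAG, the equivalence class need not be supplied.

**Corollary 5.2 (Recovery without the equivalence class).** With probability at least $1-|T|(1-p)^m$, the graph $G^*$ minimizes the MSS over all DAGs and is the unique minimizer with fewest edges.

*Proof.* With at least this probability, every edge of $G^*$ is exposed. By Lemma 4.2, $G^*$ is then a minimizer and is contained in every minimizer. ∎

## 6 Unequal shift probabilities

This section explains the difference between Theorem 5.1 and (1.1). Nothing above depends on it.

**The unrestricted minimum fails.** Lemma 5.2 of [1] applies only to variables whose parents differ between $G$ and $G^*$. The proof of their Theorem 5.3 minimizes the resulting bound over all variables. As a result, an isolated variable can improve the claimed rate.

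**Proposition 6.1 (Counterexample).** The bound (1.1) can fail under the assumptions of [1], even when all shift probabilities lie strictly between 0 and 1.

*Proof.* Let $G^*$ consist of the edge $X_1\to X_2$ and an isolated vertex $X_3$. Its only competitor in $\mathcal G_{\mathrm{MEC}}$ reverses the edge. With independent standard normal noises $N_1,N_2,N_3$, let environment $e$ be

$$X_1=a_e+N_1,\qquad X_2=X_1+b_e+N_2,\qquad X_3=c_e+N_3 .$$

The baseline model has all three parameters equal to zero. All parameters of all environments are drawn independently. Each $a_e$ and each $b_e$ equals $0$ with probability $\varepsilon\le 1/100$ and is otherwise uniform on $(0,1)$. Each $c_e$ is uniform on $\{0,1\}$.

Environments and mechanisms are independent, and there are no hidden confounders. Faithfulness is checked in Appendix A. The shift probabilities are $(1-\varepsilon^2,\,1-\varepsilon^2,\,1/2)$, and we take both the lower and upper bounds equal to them.

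In environment $e$,

$$
\begin{aligned}
X_1&\sim\mathcal N(a_e,1), & X_2\mid X_1&\sim\mathcal N(X_1+b_e,\,1),\\
X_2&\sim\mathcal N(a_e+b_e,\,2), & X_1\mid X_2&\sim\mathcal N\big(\tfrac12(X_2+a_e-b_e),\,\tfrac12\big).
\end{aligned}\tag{6.1}
$$

If no $a_e$ or $b_e$ is zero, then almost surely all four laws change on every pair, and the two graphs tie. So $G^*$ is the unique minimizer with probability at most $2n\varepsilon$. For $n=6$ and $\varepsilon=1/100$ this upper bound is $0.12$, whereas (1.1) asserts a probability of at least $1-2(3/4)^3=5/32>0.15$. ∎

For $\varepsilon=0$, the success probability is zero for every $n$, while the right side of (1.1) tends to one.

**A restricted minimum is valid.** To keep a minimum in the rate, we also look at the tail of a reversed edge. This takes one more path, the conditioned-child case of [1]. Put

$$
D(G)=\{k:\mathrm{PA}_k^G\ne\mathrm{PA}_k^{G^*}\},\qquad q_k=\Big(1-(1-\rho_k^{\mathrm{ub}})\min_i\rho_i^{\mathrm{lb}}\Big)^m .
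$$

**Proposition 6.2 (Variable-specific rates).** Under Assumptions 2.2–2.4,

$$
\Pr\big[\mathcal G^{\min}_{\mathrm{MEC}}=\{G^*\}\big]\ \ge\ 1-\sum_{G\in\mathcal G_{\mathrm{MEC}}\setminus\{G^*\}}\ \min_{k\in D(G)}q_k .
$$

*Proof.* Fix a competitor $G$ and $k\in D(G)$. The skeletons agree, so $G$ reverses an edge between $X_k$ and some $X_i$. Using the same $m$ disjoint pairs as before, with probability at least $1-q_k$ some pair $\pi$ has $i\in S_\pi$ and $k\notin S_\pi$.

The augmented graph of $\pi$ then contains either $E\to X_i\to X_k$ with $X_i\notin\mathrm{PA}_k^G$, or $E\to X_i\leftarrow X_k$ with $X_i\in\mathrm{PA}_k^G$. Either path is open given $\mathrm{PA}_k^G$. Hence $k\in S_\pi(G)\setminus S_\pi$, and (4.1) gives $\mathrm{MSS}(G)>\mathrm{MSS}(G^*)$. Choose the best $k$ for each $G$ and take a union bound. ∎

This is the bound that the argument of [1] yields when its Lemma 5.2 is applied only where its hypothesis holds. It implies (1.1) verbatim whenever every competitor alters the parents of some variable attaining $\min_i\rho_i^{\mathrm{ub}}$.

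## 7 Discussion

**What the proof uses.** Theorem 5.1 needs faithfulness only along the paths $E\to X_j$ and $E\to X_i\to X_j$. Independence of mechanisms enters only to bound the probability of exposure. The theorem therefore also holds for dependent shifts, with $p$ replaced by any common lower bound on the probability that a given pair exposes a given edge.

**Limitations.** As in [1], the results concern the population score and assume that changes are detected without error. Corollary 5.2 is an identifiability statement and does not provide an efficient search over DAGs.

**Conclusion.** The MSS identifies the causal graph because a single pair of environments can force a true edge into every minimizer. Independent environments supply such a pair for each edge, except with exponentially small probability.

## Appendix A: Faithfulness of the counterexample

In the baseline and in each environment, $X_1$ and $X_2$ have covariance 1 and are jointly independent of $X_3$. These distributions are therefore faithful to $G^*$.

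Now let $E$ be uniform on any set of at least two environments. The augmented graph contains $E\to X_j$ when mechanism $j$ is nonconstant on that set. We check full faithfulness to this graph, which covers both pairs of environments and the pooled model. It suffices to treat d-connections between single vertices. All densities are positive.

Almost surely, none of the sequences $a$, $b$, $a+b$, $a-b$ repeats a nonzero value, and $a_e\pm b_e=0$ only if $a_e=b_e=0$. So each sequence is nonconstant on the chosen set exactly when it has a nonzero entry there.

**$E$ and $X_k$.** Given $E$, the variable $X_3$ is independent of $(X_1,X_2)$. Hence $X_3$ depends on $E$ under any conditioning set when $c$ is nonconstant. For $k\in\{1,2\}$ we may ignore $X_3$, and the d-connections to $E$ are as follows.

- For $X_1$ marginally, d-connection requires $a\not\equiv0$.
- For $X_2$ given $X_1$, it requires $b\not\equiv0$.
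- For $X_2$ marginally or $X_1$ given $X_2$, it requires $a\not\equiv0$ or $b\not\equiv0$.

In each case, the corresponding law in (6.1) has a mean in some environment $e_0$ that no other environment shares. This gives the required dependence.

**$X_1$ and $X_2$.** Given any $Z\subseteq\{E,X_3\}$, their conditional covariance is

$$1+\operatorname{Var}(a_E\mid Z)+\operatorname{Cov}(a_E,b_E\mid Z)\ \ge\ \tfrac34,$$

because $a_E,b_E\in[0,1]$. They are therefore dependent.

**$X_3$ and $X_k$, for $k\in\{1,2\}$.** A d-connection given $Z$ requires that $E\notin Z$, that $c$ is nonconstant, and that $E$ is d-connected to $X_k$ given $Z$. The law of $X_k$ given $(Z,X_3)$ is then a mixture of the corresponding Gaussians in (6.1), with weights $\Pr[E=e\mid Z,X_3]$.

The component of the environment $e_0$ found above has a mean of its own. Its weight is strictly monotone in $X_3$, since $c$ takes both values 0 and 1. Gaussian densities with a common variance and distinct means are linearly independent, so the mixture varies with $X_3$. Thus $X_k$ and $X_3$ are dependent given $Z$. ∎
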